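# Replay Is Necessary in Non-stationary Linear CMDPs: A Tight Memory–Regret Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the dynamic regret of non-stationary linear constrained Markov decision processes (CMDPs) depends on the memory of the learner. Suppose that over $K$ episodes the deterministic rewards and utilities vary by $B$, the transitions vary by $B_p$, and local variation budgets are known. For a learner that carries $M$ bits between episodes, the optimal regret with zero constraint violation has order

$$\sqrt K+B_p^{1/3}K^{2/3}+B+\min\Big\{\sqrt{BK},\ \frac{K}{\sqrt M}\Big\},$$

up to factors polynomial in the feature dimension $d$, the horizon and the word length. The upper bound holds for every $M$ above such a polynomial, and the lower bound matches it once $d$ is logarithmic in $K$. In particular, when the constraint alone drifts by $\sqrt K$, square-root regret is attainable, but only with memory nearly linear in $K$. This is exponential in $d$, although every action-value function has only $d$ parameters. In each fixed dimension $d\ge 6$, the memory required is $\tilde\Omega(K^{(d-2)/(d+2)})$.

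## 1 INTRODUCTION

Safe reinforcement learning (RL) is often modeled by a CMDP (Altman, 1999), in which an agent maximizes reward while keeping a utility above a threshold. A controller that runs for months on a vehicle or a medical device faces two further difficulties. Its objectives and safety requirements change, and it cannot keep everything it has observed.

Wei et al. (2023) introduced model-free algorithms for non-stationary CMDPs. Their tabular algorithm keeps only tables of values and counts. Their algorithm for linear CMDPs refits a regression on every transition collected since the last restart, and they point out its higher memory cost. One might expect this cost to be removable. In stationary linear MDPs, square-root regret is possible with memory essentially independent of the number of episodes (Zanette and Wainwright, 2022).

We show that under non-stationarity a small memory has a price in regret, and we compute that price. Our contributions are the following.

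- **An exponential memory lower bound.** There are linear CMDPs with two actions, three steps and $d=O(\log K)$ on which $\tilde O(\sqrt K)$ regret and violation require $\tilde\Omega(K)$ bits. Up to logarithms, this is the size of the entire interaction history. Only the utility drifts, and the bound holds even if the current utility function is shown to the agent. To our knowledge, this is the first superpolynomial memory lower bound for linear MDPs.
- **A matching algorithm.** With memory polylogarithmic in $K$, our algorithm has regret of order $\sqrt K+B_p^{1/3}K^{2/3}+\sqrt{BK}$ and zero violation. In the worst case, more memory does not improve this rate until $M$ reaches $K/B$. Beyond that point, a plain replay buffer is optimal.
- **A dual update that pays for its own movement.** For a learner with little memory, a moving Lagrange multiplier is one more source of drift. We use a bank of virtual queues whose regret contains a negative multiple of the multiplier's quadratic variation. This term cancels the cost of following the multiplier.

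Table 1 compares these results with earlier ones.

**Table 1.** Linear models, with factors in $d$, $H$, the Slater margin and logarithms omitted. $\Phi$ is the rate in the abstract, and $B_{\rm tot}$ is the total budget in the norms of the cited paper. (\*: for large $K$.)

| Result | Memory | Regret | Violation | Local budgets known? |
|---|---|---|---|---|
| Wei et al. (2023), Theorem 3 | a power of $K$ | $B_{\rm tot}^{1/4}K^{3/4}$ | $0^*$ | no |
| Wei and Luo (2021) | a power of $K$ | $\sqrt K+B_{\rm tot}^{1/3}K^{2/3}$ | unconstrained | no |
| Zanette and Wainwright (2022) | polylog $K$ | $\sqrt K$ | unconstrained | stationary |
| Theorem 1 | $M$ bits | $\Phi$ | $0^*$ | yes |
| Theorem 3 (lower bound) | $M$ bits | $\Phi$ | $0$ | yes |

## 2 RELATED WORK

**Non-stationary linear MDP.** Zhou et al. (2020) and Touati and Vincent (2020) adapt the algorithm LSVI-UCB of Jin et al. (2020) by restarting or discounting. Wei and Luo (2021) obtain the optimal rate in the total budget without knowing it. Gerogiannis et al. (2026) treat piecewise-stationary environments. These works place no limit on memory.

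**CMDP.** Ghosh et al. (2022) study stationary linear CMDPs, Ding and Lavaei (2023) study non-stationary linear kernel CMDPs, and Yu et al. (2026) study adversarial linear CMDPs with full information. Like Wei et al. (2022, 2023), we combine virtual queues with a tightened constraint. Adding the iterates of several online learners is an idea of Cutkosky (2019).

**Memory.** Lower bounds on memory are known for continual learning (Chen et al., 2022) and batched bandits (Huang et al., 2026). Papadimitriou and Peng (2023) study the computational cost of non-stationary RL. Richens et al. (2025) show that a sufficiently general goal-conditioned policy determines a transition model. Our lower bound uses the entropy argument for random access codes (Ambainis et al., 2002). Its closest relatives are the subspace sketch bounds of Li et al. (2021, 2023), which show that averages of absolute values of linear forms cannot be stored compactly. We embed such averages in a linear CMDP, where the agent can also collect fresh samples.

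**Variance reduction.** Our planner backs up a reference value accurately and a small remainder crudely, as Sidford et al. (2018) and Zhang et al. (2020) do. It also uses known sets (Brafman and Tennenholtz, 2002; Strehl and Littman, 2007) and determinant-doubling updates (Abbasi-Yadkori et al., 2011).

## 3 PROBLEM FORMULATION

The agent plays $K\ge2$ episodes of length $H$, with finite state and action sets and a fixed initial distribution. Episode $k$ has transition kernels $\mathbb P_{k,h}$ and deterministic rewards and utilities $r_{k,h}(x,a),g_{k,h}(x,a)\in[0,1]$, all chosen in advance. The agent observes rewards and utilities only at the pairs $(x_{k,h},a_{k,h})$ that it visits.

For a possibly randomized, history-dependent policy $\pi$, let $V_k^\pi$ and $W_k^\pi$ be its expected total reward and utility in episode $k$. Given $\rho\in[0,H]$, let $V_k^*=\max\{V_k^\pi:W_k^\pi\ge\rho\}$. The dynamic regret and constraint violation are

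$$\mathcal R(K)=\mathbb E\sum_{k=1}^K(V_k^*-V_k^{\pi_k}),\qquad \mathcal V(K)=\mathbb E\sum_{k=1}^K(\rho-W_k^{\pi_k}).$$

**Definition 1.** The CMDP is *linear* with a known feature map $\phi(x,a)\in\mathbb R^d$ if

$$\mathbb P_{k,h}(\cdot\mid x,a)=\langle\phi(x,a),\mu_{k,h}(\cdot)\rangle,\qquad r_{k,h}=\langle\phi,\theta_{k,r,h}\rangle,\qquad g_{k,h}=\langle\phi,\theta_{k,g,h}\rangle.$$

Here $\|\phi\|_2\le1$, each $\theta$ has norm at most $\sqrt d$, and $\|\int f\,d\mu_{k,h}\|_2\le\sqrt d\,\|f\|_\infty$ for all $f$.

**Assumption 1** (Slater's condition). There is a known $\delta>0$ such that $\max_\pi W_k^\pi\ge\rho+\delta$ for every $k$.

**Variation:** We keep separate budgets $B,B_p\le K$ for the payoffs and for the transitions.

**Assumption 2** (Local budgets). Before episode $k\ge 2$, the agent is told numbers $b_k,p_k$ such that, for all $h,x,a$,

$$\|r_{k,h}-r_{k-1,h}\|_\infty\le b_k,\quad \|g_{k,h}-g_{k-1,h}\|_\infty\le b_k,\quad \|(\mathbb P_{k,h}-\mathbb P_{k-1,h})(\cdot\mid x,a)\|_1\le p_k.$$

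Moreover, $\sum_kb_k\le B$ and $\sum_kp_k\le B_p$, where $B$ and $B_p$ are known.

Evenly spread drift, $b_k=B/K$, is one example. Wei et al. (2023) use local budgets at the coarser level of frames in their tabular results and in their Remark 1. Determinism of the payoffs also matters. With noisy observations, even a bandit has regret of order $B^{1/3}K^{2/3}$ (Besbes et al., 2014), which hides the effect of memory.

**Memory:** We count only what is kept between episodes.

**Definition 2.** An *$M$-bit algorithm* passes a string in $\{0,1\}^M$ from each episode to the next. It has free access to $k$, $\phi$, the problem constants and random bits. Computation within an episode is unrestricted.

The *word length* is an integer $\iota\ge\log_2(4dHK)$ such that states and actions have $\iota$-bit names and the entries of $\phi$ are rationals with a common denominator at most $2^\iota$. We write $\lesssim$ to hide a factor polynomial in $d,H,\iota$ and nothing else. Set

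$$\Phi=\sqrt K+B_p^{1/3}K^{2/3}+B+\min\{\sqrt{BK},\,K/\sqrt M\}.$$

Our algorithm rounds $b_k$ and $p_k$ up to multiples of $K^{-2}$. This changes $\Phi$ by at most a constant factor, so we ignore it.

## 4 ALGORITHM FOR LINEAR CMDPs

Let $\xi=2H/\delta$. In episode $k$, a *price* $y_k\in[0,1]$ defines a combined reward and an optimistic estimate of it:

$$\ell_{k,h}=\frac{r_{k,h}+\xi y_kg_{k,h}}{1+\xi},\qquad u_{k,h}=\frac{\bar r_{k,h}+\xi y_k\bar g_{k,h}}{1+\xi}.$$

Trackers supply $\bar r$ and $\bar g$, a planner chooses a policy for $u_k$, and virtual queues set $y_k$.

### 4.1 Tracking Rewards and Utilities

There is one tracker for each step $h$ and each of $r,g$. We describe the one for $r$ and drop $h$. Let $J_0=\lceil\log_2K\rceil$, $m_0=3d\iota$, $\alpha_j=6m_02^{-j}$ and $\lambda=4^{-J_0}/d$.

For each scale $j=1,\dots,J_0$, keep a list of observations $(x_i,a_i,\tilde r_i)$, with rewards rounded to multiples of $2^{-J_0}$. Write $\phi_i=\phi(x_i,a_i)$ and $\Sigma_j=\lambda I+\sum_i\phi_i\phi_i^\top$. A pair is *covered* at scale $j$ if $\|\phi\|_{\Sigma_j^{-1}}\le1$.

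After each episode, append the new observation to every list that does not cover it. Before episode $k$, empty list $j$ if $\lfloor2^j\sum_{i\le k}b_i\rfloor$ has changed. The output is $\bar r=\bar r^{J_0}$, where $\bar r^0=1$ and

$$\hat r^j=\phi^\top\Sigma_j^{-1}\sum_i\phi_i\tilde r_i+\frac{\alpha_j}2\|\phi\|_{\Sigma_j^{-1}},\qquad \bar r^j=\operatorname{clip}_{[\bar r^{j-1}-\alpha_{j-1},\ \bar r^{j-1}]}(\hat r^j).$$

A shared clock starts at zero and advances by $\alpha_{j-1}$ whenever a scale-$j$ list changes. Let $c_k$ be its value when episode $k$ is planned, and put $z_k=(c_k,y_k)$.

### 4.2 Planning

Divide the episodes into *frames*. A frame that starts at $k_0$ continues through episode $k$ as long as

$$p_{k_0+1}+\dots+p_k\le\omega_k:=(k-k_0+1)^{-1/2}.\tag{1}$$

Within a frame, write $P_h=\mathbb P_{k_0,h}$. For a set $\mathcal I$ of step-$h$ transitions $(x_i,a_i,x_i')$, define

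$$\Lambda_{\mathcal I}=I+\sum_{i\in\mathcal I}\phi_i\phi_i^\top,\qquad \sigma_{\mathcal I}=\|\phi\|_{\Lambda_{\mathcal I}^{-1}},\qquad \hat P_{\mathcal I}f=\phi^\top\Lambda_{\mathcal I}^{-1}\sum_{i\in\mathcal I}\phi_if(x_i').$$

If $f$ is fixed before the samples arrive, then $\hat P_{\mathcal I}f$ can be maintained with one matrix and one vector. Stored samples are needed only when $f$ changes.

With a large absolute constant $C_0$, set

$$\beta=C_0d\sqrt{H\iota^3},\quad R=Hd\iota+1,\quad \kappa=\frac1{12\beta HR},\quad J=\lceil\log_RK\rceil,\quad \Delta_j=HR^{-j},\quad \tau_j=\frac{R^{-j-1}}3.$$

Let $\operatorname{rd}(t)$ be $t$ rounded up to a multiple of $\tau_J$ and clipped to $[0,H]$. All value functions vanish at step $H+1$.

**Replay planner** (used if $MB>K$). This is restarted LSVI-UCB. It stores its step-$h$ transitions in $\mathcal I_h$. It discards them when a new frame begins or when it holds $\lfloor M/(12H\iota)\rfloor$ episodes. It acts greedily with respect to

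$$Q_h=\operatorname{rd}\big(u_{k,h}+\hat P_{\mathcal I_h}U_{h+1}+\beta H\sigma_{\mathcal I_h}\big),\qquad U_h=\max_aQ_h(\cdot,a).$$

**Multilevel planner** (used if $MB\le K$). This planner stores only a small *core* $\mathcal B_h$ of transitions. A pair is *known* at step $h$ if $\sigma_{\mathcal B_h}\le\kappa$.

It maintains levels $j=0,\dots,J$, from coarse to fine. Level $j$ holds value functions $U_h^j$, which stay fixed from its creation to its deletion. Put $U^{-1}=0$ and $D_h^j=U_h^j-U_h^{j-1}$. Level $j$ regresses $D_{h+1}^j$ on a *running* sample set $\mathcal I_h^j$, keeping only the matrix and the vector. It also keeps these statistics for an earlier, *published* set $\bar{\mathcal I}_h^j$, which defines its correction

$$C_h^j=\hat P_{\bar{\mathcal I}_h^j}D_{h+1}^j+\beta\Delta_j\sigma_{\bar{\mathcal I}_h^j}.$$

To create level $j$ in episode $k$, set $z^j=z_k$, $u^j=u_k$ and $\mathcal I_h^j=\bar{\mathcal I}_h^j=\mathcal B_h$. Then, for $h=H,\dots,1$, define

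$$Q_h^j=\begin{cases}\operatorname{rd}\big(u_h^j+\sum_{i\le j}C_h^i\big)&\text{on known pairs},\\ H&\text{otherwise},\end{cases}\qquad U_h^j=\max_aQ_h^j(\cdot,a).\tag{2}$$

The corrections in (2) are those in force at creation. The level retains the statistics that define them.

> **Algorithm 1: Multilevel planner, called in episode $k$**
>
> 1. If a new frame has begun since the last call, empty the cores and delete all levels.
> 2. If $\|z_k-z^j\|_1>\tau_j$ for some level $j$, delete the coarsest such level and all finer ones.
> 3. Create the missing levels, from coarse to fine.
> 4. Act greedily with respect to $Q^J$. Add the step-$h$ transition to $\mathcal I_h^j$ for all $h$ and $j<J$.
> 5. If unknown pairs were visited, add their transitions to the cores and delete all levels.
> 6. Otherwise, find the coarsest $j<J$, if any, with $\det\Lambda_{\mathcal I_h^j}>2\det\Lambda_{\bar{\mathcal I}_h^j}$ for some $h$. Set $\bar{\mathcal I}_h^j=\mathcal I_h^j$ for all $h$, and delete all finer levels.

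The core backs up each increment with relative error $\beta\kappa$. Fresh samples at level $j$ therefore move the solution by less than $\Delta_{j+1}$. Level $j+1$ can absorb that change, so level $j$ keeps its regression target and continues to accumulate data.

### 4.3 A Bank of Virtual Queues

Let $n$ be the least integer with $2^n-1\ge\sqrt K$, and let $\epsilon\in[0,\delta/2]$ be a tightness constant.

> **Algorithm 2: Primal-dual learning with $M$ bits**
>
> Initialize queues $Z^0,\dots,Z^{n-1}$ and a debt $X$ to zero. Start two copies of the planner, called *main* and *recovery*. Each copy receives transitions only from its own episodes. For $k=1,\dots,K$:
>
> 1. Set $y_k=\sum_iZ^i/(2^n-1)$, and obtain $u_k$ and $z_k$.
> 2. Play with the main copy if $X=0$ and with the recovery copy otherwise. Update the trackers.
> 3. Draw $\zeta_k\in\{\pm1\}$ with mean $\big(\rho+\epsilon-\sum_hg_{k,h}(x_{k,h},a_{k,h})\big)/H$.
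> 4. If $X>0$, or if $y_k=\zeta_k=1$, set $X\leftarrow X+\zeta_k$. Otherwise set $Z^i\leftarrow\operatorname{clip}_{[0,2^i]}(Z^i+\zeta_k)$ for all $i$.

The queues are full and frozen while $X>0$. Thus the recovery copy always sees $y_k=1$.

## 5 RESULTS FOR LINEAR CMDPs

**Theorem 1.** There are polynomials $M_0$ and $\Gamma$ in $(d,H,\iota)$ with the following property. Under Assumptions 1 and 2, let $M\ge M_0$ and $\epsilon=\min\{\Gamma\Phi/K,\delta/2\}$. Then Algorithm 2 is an $M$-bit algorithm, and

$$\mathcal R(K)\lesssim\Phi/\delta,\qquad \mathcal V(K)\le\Gamma\Phi-\epsilon K.$$

In particular, $\mathcal V(K)\le0$ whenever $\Gamma\Phi\le\delta K/2$.

The memory bound and the next three lemmas are proved in Appendix C. Let $\mathrm{gap}_k\ge0$ be the suboptimality of $\pi_k$ in the unconstrained MDP $(\mathbb P_k,\ell_k)$. For a real sequence, define its *quadratic variation* by

$$\mathrm{QV}(y)=\max_{k_1<k_2<\cdots}\ \sum_i(y_{k_{i+1}}-y_{k_i})^2.$$

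**Lemma 1.** On every trajectory, $\ell_{k,h}\le u_{k,h}\le1$ and $\|u_{k,h}-u_{k',h}\|_\infty\le\|z_k-z_{k'}\|_1$. Moreover,

$$c_K\lesssim1+B,\qquad \sum_{k,h}(u_{k,h}-\ell_{k,h})(x_{k,h},a_{k,h})\lesssim1+B.$$

**Lemma 2.** If $\mathcal K$ is the set of episodes played by one copy of the planner, then

$$\mathbb E\sum_{k\in\mathcal K}\mathrm{gap}_k\lesssim\Phi+\mathbb E\sqrt{K\,\mathrm{QV}\big((y_k)_{k\in\mathcal K}\big)}.$$

**Lemma 3.** For every sequence of signs, with final debt $X_{K+1}$,

$$\sum_ky_k\zeta_k\ge\frac{\sqrt K\,\mathrm{QV}(y)}{128n^2}-n\sqrt K,\qquad \sum_k\zeta_k\le2\sqrt K+X_{K+1}.$$

We now derive Theorem 1. Let $\mathbb E_k$ denote expectation given the history before episode $k$. Then $H\,\mathbb E_k\zeta_k=\rho+\epsilon-W_k^{\pi_k}$.

### 5.1 Dynamic Regret

Mix an optimal policy of episode $k$ with a Slater policy, giving the latter probability $\epsilon/\delta$. The mixture has utility at least $\rho+\epsilon$ and reward at least $V_k^*-H\epsilon/\delta$. Comparing it with $\pi_k$ under $\ell_k$ gives

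$$V_k^*-V_k^{\pi_k}\le H\epsilon/\delta+(1+\xi)\,\mathrm{gap}_k-\xi Hy_k\,\mathbb E_k\zeta_k.$$

Lemma 2, applied to both copies, gives $\mathbb E\sum_k\mathrm{gap}_k\le\Gamma_1\big(\Phi+\mathbb E\sqrt{K\,\mathrm{QV}(y)}\big)$ for a polynomial $\Gamma_1$. Since $1+\xi\le2\xi$, Lemma 3 yields

$$\mathcal R(K)\le\frac{HK\epsilon}\delta+2\xi\Gamma_1\Phi+\xi Hn\sqrt K+\xi\sqrt K\ \mathbb E\Big[2\Gamma_1\sqrt{\mathrm{QV}(y)}-\frac{H\,\mathrm{QV}(y)}{128n^2}\Big].$$

The bracket is at most $128n^2\Gamma_1^2/H$, however much the price moves. As $K\epsilon\le\Gamma\Phi$ and $n\le\iota$, we obtain $\mathcal R(K)\lesssim\Phi/\delta$.

### 5.2 Constraint Violation

In a recovery episode, comparison with a Slater policy gives

$$\xi(\rho+\delta)\le H+\xi W_k^{\pi_k}+(1+\xi)\,\mathrm{gap}_k.$$

Since $H/\xi=\delta/2$ and $\epsilon\le\delta/2$, it follows that $H\,\mathbb E_k\zeta_k\le2\,\mathrm{gap}_k$.

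If $X_{K+1}>0$, let $k'$ be the last episode that began with zero debt. Then $X_{K+1}=1+\sum_{k>k'}\zeta_k$, and every $k>k'$ is a recovery episode. Hence, in all cases,

$$X_{K+1}\le1+\frac2H\sum_{k\text{ recovery}}\mathrm{gap}_k+2\max_t\Big|\sum_{k\le t}(\zeta_k-\mathbb E_k\zeta_k)\Big|.$$

By Doob's inequality, the maximum has expectation at most $2\sqrt K$. The recovery copy sees a constant price, so Lemmas 2 and 3 give

$$\mathcal V(K)+\epsilon K=H\,\mathbb E\sum_k\zeta_k\le7H\sqrt K+2\,\mathbb E\sum_{k\text{ recovery}}\mathrm{gap}_k\lesssim\Phi.$$

The hidden polynomial does not depend on $\epsilon$. Taking it as $\Gamma$ proves Theorem 1. ∎

## 6 MEMORY LOWER BOUNDS

Below, $c>0$ is an absolute constant. All hard instances have two actions, $\delta=1/2$ and word length $O(d+\log HK)$.

**Theorem 2.** Let $d\ge5$, $H\ge3$, $4\le B\le K$ and $1\le M\le K$. For every $M$-bit algorithm there is a linear CMDP with stationary rewards, stationary transitions and $b_k=B/K$ on which

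$$\mathcal R(K)+\mathcal V(K)\ge\frac{c}{d^2M^{2/(d-2)}}\min\Big\{\sqrt{BK},\ \frac K{\sqrt{M(d+\log K)}}\Big\}.$$

This holds even if $r_k$ and $g_k$ are revealed at the start of episode $k$.

The utility is linear in a parameter $w$, but maximizing over two actions produces the nonlinear value $|\langle v,w\rangle-t|$ at a state $(v,t)$. We show that such values can read exponentially many separate bits from a single transition kernel, one for each $w$. As $w$ drifts, the agent is asked for a random bit. It cannot remember most of the bits, and $w$ moves on before fresh samples reveal the current one. The proof is in Appendix D.

Together with two elementary constructions in Appendix E, this matches Theorem 1.

**Theorem 3.** Let $d\ge\max\{5,2+\log_2K\}$, $H\ge3$, $B,B_p\in[0,K]$ and $M\ge1$. For every $M$-bit algorithm there is a linear CMDP satisfying Assumptions 1 and 2 on which

$$\mathcal R(K)+\mathcal V(K)\ge c\,d^{-5/2}\,\Phi.$$

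**Corollary 1.** Let $H=3$, $\delta=1/2$, $B=\sqrt K$ and $B_p=0$, and let $\iota$ be a sufficiently large multiple of $\log K$.

(a) If $d=2+\lceil\log_2K\rceil$, the minimax regret with zero violation is

$$\tilde\Theta(K^{3/4})\ \text{ for }M_0\le M\le\sqrt K,\qquad \tilde\Theta(K/\sqrt M)\ \text{ for }\sqrt K\le M\le K,\qquad \tilde\Theta(\sqrt K)\ \text{ for }M\ge K.$$

(b) If $d\ge6$ is fixed, then $\tilde O(\sqrt K)$ regret and violation require $M=\tilde\Omega(K^{(d-2)/(d+2)})$.

*Proof.* Part (a) follows from Theorems 1 and 3. For (b), Theorem 2 forces either $M=\tilde\Omega(K^{(d-2)/8})$ or $M=\tilde\Omega(K^{(d-2)/(d+2)})$. The first implies the second when $d\ge6$. ∎

**Remark 1.** If the drifting utility is used as the reward and the constraint is dropped, the same proofs give Theorems 2 and 3 for unconstrained linear MDPs.

## 7 CONCLUSION

A linear CMDP has compact value functions, but its experience need not have a compact summary. Once the objective or the constraint drifts, an agent may need memory comparable to its whole history to reach the best regret. We have determined this trade-off up to factors polynomial in $d$, $H$ and $\iota$, which we have not optimized. Two questions remain open. In fixed dimension, our bounds differ by the factor $M^{2/(d-2)}$. The upper bound also uses local budgets, and we do not know the trade-off without them.

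## A NOTATION TABLE

| Notation | Meaning |
|---|---|
| $M,\ \iota$ | memory in bits, word length |
| $y_k,\ c_k,\ z_k$ | price, tracker clock, the pair $(c_k,y_k)$ |
| $\ell_k,\ u_k$ | combined reward and its optimistic estimate |
| $P_h,\ \omega_k$ | first kernel of a frame, bound on its distance from $\mathbb P_{k,h}$ |
| $\mathcal B_h,\ \mathcal I_h^j,\ \bar{\mathcal I}_h^j$ | core, running set, published set |
| $U^j,\ D^j,\ C^j$ | value, increment and correction of level $j$ |
| $\Delta_j,\ \tau_j$ | increment bound and drift tolerance of level $j$ |
| $Z^i,\ X,\ \zeta_k$ | queue of capacity $2^i$, debt, random sign |

## B AUXILIARY LEMMAS

**Lemma 4.** Let $\|\phi_i\|_2\le1$ for $i\le K$, and let $\Lambda_t=I+\sum_{i\le t}\phi_i\phi_i^\top$.

(a) Suppose that $\phi_i$ is predictable and that $\eta_i$ is a martingale difference that is conditionally $\varsigma$-sub-Gaussian. With probability at least $1-p$, for all $t$,
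$$\Big\|\sum_{i\le t}\phi_i\eta_i\Big\|_{\Lambda_t^{-1}}^2\le\varsigma^2\big(d\ln(1+K)+2\ln(1/p)\big).$$

(b) If $\Lambda\succeq\Lambda'\succ0$ and $\det\Lambda\le2\det\Lambda'$, then $\|\phi\|_{\Lambda'^{-1}}^2\le2\|\phi\|_{\Lambda^{-1}}^2$ for all $\phi$.

(c) $\sum_t\|\phi_t\|_{\Lambda_{t-1}^{-1}}^2\le\log_2\det\Lambda_K\le d\iota$.

(d) If $\Lambda\succ0$ and $\Lambda\succeq\sum_i\phi_i\phi_i^\top$, then $\|\sum_i\phi_ie_i\|_{\Lambda^{-1}}\le\|e\|_2$ for every real vector $e$.

*Proof.* Parts (a) and (b) follow from Theorem 1 and Lemma 12 of Abbasi-Yadkori et al. (2011). For (c), use $\det\Lambda_t=(1+\|\phi_t\|^2_{\Lambda_{t-1}^{-1}})\det\Lambda_{t-1}$ and $s\le\log_2(1+s)$ on $[0,1]$. For (d), note that $\sum_ie_i\phi_i^\top v\le\|e\|_2\|v\|_\Lambda$ for every $v$. ∎

**Lemma 5.** Let $s\in\{\pm1\}^N$ and $\Xi$ be random. Let $w$ be a uniform index independent of $(s,\Xi)$, and let $a\in\{\pm1\}$ be a function of $(\Xi,w)$. With entropy measured in nats,

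$$\mathbb E[as_w]\le\sqrt{\tfrac2N\big(N\ln2-\operatorname{Ent}(s\mid\Xi)\big)}.$$

*Proof.* Put $m_i=\mathbb E[s_i\mid\Xi]$. Then $\mathbb E[as_w]=\mathbb E[am_w]\le(N^{-1}\sum_i\mathbb Em_i^2)^{1/2}$. Pinsker's inequality gives $\mathbb Em_i^2/2\le\ln2-\operatorname{Ent}(s_i\mid\Xi)$. Sum over $i$ and use subadditivity of entropy. ∎

## C PROOFS OF THE TECHNICAL LEMMAS

### C.1 Proof of Lemma 1

Consider one tracker. List $j$ has at most $1+2^jB$ periods between emptyings. Each insertion more than doubles $\det\Sigma_j$, so a period has at most $d\log_2(1+K/\lambda)\le m_0$ insertions.

Every observation in list $j$ is within $2\cdot2^{-j}$ of the current reward at its pair, counting both drift and rounding. By Lemma 4(d), the ridge estimate has error at most

$$\big(\sqrt{\lambda d}+2\sqrt{m_0}\,2^{-j}\big)\|\phi\|_{\Sigma_j^{-1}}\le\tfrac12\alpha_j\|\phi\|_{\Sigma_j^{-1}}.$$

Thus $\hat r^j\ge r_k$ everywhere, and $\hat r^j\le r_k+\alpha_j$ on covered pairs. Since $\min\{\hat r^j,\bar r^{j-1}\}\le\bar r^j\le\bar r^{j-1}$, induction gives $r_k\le\bar r^j\le1$.

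We claim that $\bar r^j\le r_k+\alpha_j$ at any pair covered at scales $1,\dots,j$. This holds for $j=0$. If it holds for $j-1$, then $\bar r^{j-1}-\alpha_{j-1}\le r_k\le\hat r^j$. The lower clip is therefore inactive, and $\bar r^j\le\hat r^j\le r_k+\alpha_j$.

Consequently, a visit whose first uncovered scale is $j$ has error at most $\alpha_{j-1}$, and it causes an insertion in list $j$. The total error along the trajectory is at most

$$K\alpha_{J_0}+\sum_{j=1}^{J_0}\alpha_{j-1}m_0(1+2^jB)\lesssim1+B.$$

Changing list $j$ moves $\bar r^j$ by at most $\alpha_{j-1}$, and every later clip is 1-Lipschitz in the previous output. Hence $\|\bar r_k-\bar r_{k'}\|_\infty\le|c_k-c_{k'}|$. List $j$ changes at most $(m_0+1)(1+2^jB)$ times, so $c_K\lesssim1+B$.

The same statements hold for $g$. The claims about $u_k$ follow from its definition. ∎

### C.2 Memory and Confidence Bounds

**Lemma 6.** Algorithm 2 is an $M$-bit algorithm for all $M\ge M_0$, where $M_0\lesssim1$. Every value function that it computes lies in a family, fixed in advance, of size $2^{O(Hd^2\iota^3)}$. The constant in this exponent does not depend on $\beta$.

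*Proof.* The tracker lists and the price describe $u_k$ in $O(Hd\iota^3)$ bits. All values $U_h$ are multiples of $\tau_J$ in $[0,H]$, and $1/\tau_J\le3KR^2$ is an integer. Each entry of a regression matrix or vector is therefore stored exactly in $O(\iota)$ bits. The same is true of each clock, counter and queue.

A value function is determined by one function $u_k$ and $O(HJ)$ matrices and vectors, where $J\le\iota$. It depends on the core only through these statistics. This bounds the size of the family, and it also bounds the storage of each level.

By Lemma 4(c), $|\mathcal B_h|\le d\iota/\kappa^2$. The multilevel planner thus uses polynomially many bits. The two replay buffers together use at most $M/2$ bits, and everything else fits in the other half when $M_0$ is large enough. ∎

**Lemma 7.** With probability at least $1-1/K$, the following holds for every step $h$, every sample set $\mathcal I$ used by either copy, and every $f$ that is a member of the family in Lemma 6 or a difference of two members:

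$$|\hat P_{\mathcal I}f-P_hf|\le\beta\|f\|_\infty\,\sigma_{\mathcal I}.\tag{3}$$

*Proof.* Write $P_hf=\phi^\top v$ with $\|v\|_2\le\sqrt d\|f\|_\infty$. Let $\bar f_i$ be the conditional mean of $f(x_i')$ under the kernel that generated sample $i$. Then

$$\hat P_{\mathcal I}f-P_hf=\phi^\top\Lambda_{\mathcal I}^{-1}\Big[-v+\sum_i\phi_i\big(\bar f_i-P_hf(x_i,a_i)\big)+\sum_i\phi_i\big(f(x_i')-\bar f_i\big)\Big].$$

We bound the three terms in the $\Lambda_{\mathcal I}^{-1}$-norm. The first is at most $\sqrt d\|f\|_\infty$.

If the latest sample is from episode $k$, then $|\mathcal I|\le\omega_k^{-2}$. By (1), each bias is at most $\omega_k\|f\|_\infty$. Lemma 4(d) therefore bounds the second term by $\|f\|_\infty$.

For the third term, fix a copy, a step $h$ and episodes $t_0\le t_1$. Select the transition of episode $k\ge t_0$ if this copy plays it and either $k\ge t_1$ or the visited pair is unknown. The selection is decided before the next state is drawn. Every sample set used by the algorithm is an initial segment of such a selection, with $t_0=t_1$ for the replay planner.

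Apply Lemma 4(a) with $\varsigma=\|f\|_\infty$, and take a union bound over $f$ and the at most $2HK^2$ selections. The third term is then $O(d\sqrt{H\iota^3})\|f\|_\infty$. This proves (3) for large $C_0$. ∎

Call the event in Lemma 7 the *good event*.

**Lemma 8.** On the good event, every level satisfies $\|D_h^j\|_\infty\le\Delta_j$ for all $h$. Hence, throughout its life and on all known pairs,

$$0\le C_h^j-P_hD_{h+1}^j\le2\beta\Delta_j\sigma_{\bar{\mathcal I}_h^j}\le2\beta\kappa\Delta_j.\tag{4}$$

*Proof.* At step $h$, inequality (4) follows from $\|D_{h+1}^j\|_\infty\le\Delta_j$, from (3), and from $\bar{\mathcal I}_h^j\supseteq\mathcal B_h$.

We prove the norm bound by induction on $j$. For $j=0$, it holds because $\Delta_0=H$.

Suppose that level $j+1$ is being created. The core and the corrections $C^i$ with $i<j$ have not changed since level $j$ was created, because any change would have deleted it. Line 2 of Algorithm 1 and Lemma 1 give $\|u_h^{j+1}-u_h^j\|_\infty\le\tau_j$.

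On unknown pairs, $Q_h^{j+1}=Q_h^j=H$. On known pairs, the arguments of $\operatorname{rd}$ in (2) differ by

$$(u_h^{j+1}-u_h^j)+(C_{h,\rm now}^j-C_{h,\rm creation}^j)+C_h^{j+1}.$$

By (4), the middle term has absolute value at most $2\beta\kappa\Delta_j$. Assume, by backward induction on $h$, that $\|D_{h+1}^{j+1}\|_\infty\le(H-h)\Delta_{j+1}/H$. Then (4) applies to level $j+1$ at step $h$, and

$$|C_h^{j+1}|\le\|D_{h+1}^{j+1}\|_\infty+2\beta\kappa\Delta_{j+1}.$$

Rounding adds at most $\tau_J\le\tau_j$, while clipping and maximizing do not increase distances. Since $4\beta\kappa\Delta_j=\tau_j$, we get

$$\|D_h^{j+1}\|_\infty\le\|D_{h+1}^{j+1}\|_\infty+3\tau_j\le(H-h+1)\Delta_{j+1}/H.\qquad∎$$

### C.3 Proof of Lemma 2

**Step 1: Frames.** Let $F$ be the number of frames. Suppose that a frame other than the last starts at $k_0$ and has length $T$. Then $\bar p=p_{k_0+1}+\dots+p_{k_0+T}$ exceeds $(T+1)^{-1/2}$, so $1\le(2T)^{1/3}\bar p^{2/3}$. Summing over frames and using Hölder's inequality gives $F\le1+(2K)^{1/3}B_p^{2/3}$. Therefore

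$$\sum_k\omega_k\le2\sqrt{FK}\lesssim\Phi.\tag{5}$$

**Step 2: Bellman errors.** Let $Q_h\in[0,H]$ be the functions used for acting in episode $k$, and let $U_h=\max_aQ_h(\cdot,a)$. Define

$$e_k=\max_{h,x,a}\big(\min\{H,\ell_{k,h}+\mathbb P_{k,h}U_{h+1}\}-Q_h\big)^+,\qquad e_{k,h}=(Q_h-\ell_{k,h}-\mathbb P_{k,h}U_{h+1})(x_{k,h},a_{k,h}).$$

Backward induction shows that the optimal value of $(\mathbb P_k,\ell_k)$ at step $h$ is at most $U_h+(H-h+1)e_k$. Telescoping along the greedy policy then gives

$$\mathrm{gap}_k\le He_k+\mathbb E_k\sum_he_{k,h}.\tag{6}$$

Each error is at most $H$, so the complement of the good event contributes at most $2H^2$ to the expected sum. Membership in $\mathcal K$ is decided before the episode. It thus suffices to bound $\sum_{k\in\mathcal K}(He_k+\sum_he_{k,h})$ on the good event.

**Step 3: The replay planner.** By (1), (3) and Lemma 1, we have $e_k\le H\omega_k$. At the visited pair,

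$$e_{k,h}\le(u_{k,h}-\ell_{k,h})+H\omega_k+1/K+2\beta H\sigma_{\mathcal I_h}.$$

The number of periods between discards is $\lesssim F+K/M$. Lemma 4(c) and the Cauchy–Schwarz inequality give $\sum_k\sigma_{\mathcal I_h}\lesssim\sqrt{FK}+K/\sqrt M$. This is $\lesssim\Phi$ when $MB>K$. Lemma 1 and (5) bound the other terms.

**Step 4: Errors of the multilevel planner.** We have $\sum_jD^j=U^J$. Summing (4) over the levels shows that, on known pairs, the argument of $\operatorname{rd}$ in $Q_h^J$ exceeds $u_h^J+P_hU_{h+1}^J$ by an amount in

$$\Big[0,\ 2\beta\sum_{j<J}\Delta_j\sigma_{\bar{\mathcal I}_h^j}+\tau_J\Big].$$

Also $\|u_h^J-u_{k,h}\|_\infty\le\tau_J$ and $3\tau_J\le1/K$. Hence $e_k\le H\omega_k+1/K$. At a known visited pair,

$$e_{k,h}\le(u_{k,h}-\ell_{k,h})+H\omega_k+1/K+2\beta\sum_{j<J}\Delta_j\sigma_{\bar{\mathcal I}_h^j}.\tag{7}$$

There are at most $FHd\iota/\kappa^2$ visits to unknown pairs, each with error at most $H$. Together they contribute $\lesssim F\le\sqrt{FK}$. It remains to sum the last term of (7).

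**Step 5: Counting levels.** Let $N_j$ be the number of times that level $j$ is created. Put $\Theta=c_K+\mathrm{QV}((y_k)_{k\in\mathcal K})$.

Whenever level $j$ fails the test in line 2, the clock or the price has moved by more than $\tau_j/2$ since that level was created. These time intervals do not overlap. The number of failures is therefore at most $4\Theta/\tau_j^2=36R^{2j+2}\Theta$.

Each publication doubles $\prod_h\det\Lambda_{\bar{\mathcal I}_h^j}$, so a level publishes at most $Hd\iota=R-1$ times in its life. A level $j\ge1$ is created only when level $j-1$ is created, after level $j-1$ publishes, or after its own test fails. Thus

$$N_j\le RN_{j-1}+36R^{2j+2}\Theta,\qquad N_0\le F(1+Hd\iota/\kappa^2)+36R^2\Theta.$$

Divide the recursion by $R^{2j}$ and use $R\ge2$. This gives

$$N_jR^{-2j}\le F(1+Hd\iota/\kappa^2)+72R^2\Theta\lesssim F+\Theta.$$

By line 6 and Lemma 4(b) and (c), the values $\sigma_{\bar{\mathcal I}_h^j}^2$ at visited pairs sum to at most $2d\iota$ over one life of a level $j<J$. Consequently,

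$$\Delta_j\sum_{k\in\mathcal K}\sigma_{\bar{\mathcal I}_h^j}(x_{k,h},a_{k,h})\le HR^{-j}\sqrt{2d\iota N_jK}\lesssim\sqrt{K(F+\Theta)}.$$

Finally, $c_K\lesssim1+B$, and $\sqrt{BK}\le\Phi$ when $MB\le K$. Summing over $h$ and $j$ and applying (6) proves the lemma. ∎

### C.4 Proof of Lemma 3

Call an episode *ordinary* if line 4 of Algorithm 2 takes its second branch. The other episodes have $y_k=1$, and their signs sum to $X_{K+1}\ge0$.

**The second inequality.** In ordinary episodes, the free space $2^i-Z^i$ evolves by the map $t\mapsto\operatorname{clip}_{[0,2^i]}(t-\zeta_k)$. This map is monotone in both $t$ and $i$. The largest queue therefore always has the most free space, and when it is full, $y_k=1$. It follows that the largest queue never overflows in an ordinary episode. The ordinary signs thus sum to at most $2^{n-1}\le2\sqrt K$.

**Overflows produce a gain.** Let $O_j$ be the number of ordinary episodes with $Z^j=2^j$ and $\zeta_k=1$. Put $O=\sum_j2^jO_j$. In an ordinary episode, $Z^j\zeta_k$ equals

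- $2^j$ at an overflow,
- $0$ when the queue is clipped at zero,
- $\frac12\big((Z^j+\zeta_k)^2-(Z^j)^2-1\big)$ otherwise.

The squares telescope to a nonnegative number. With $A=2^n-1$, summing over the queues gives

$$\sum_ky_k\zeta_k\ge\frac{O-nK/2}{A}.\tag{8}$$

**Movement forces overflows.** Fix a queue $Z^i$. A *cell of order $j$* is an interval $[t2^{j+1},(t+1)2^{j+1}]$ with integer $t\ge0$. A *passage* is a stretch of time in which $Z^i$ goes from one end of a cell to the other and stays strictly inside in between. Different passages of the same order use disjoint episodes.

During an upward passage of order $j$, the queue $Z^i$ is never clipped, so the ordinary signs sum to $2^{j+1}$. Queue $j$ has capacity $2^j$ and must overflow at least $2^j$ times. Since $Z^i$ starts at zero, no cell has more downward than upward passages. There are therefore at most $2O_j/2^j$ passages of order $j$.

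Now take any increasing sequence of times. An increment of $Z^i$ with absolute value in $[2^{j+2},2^{j+3})$ contains a passage of order $j$. The remaining increments have absolute value at most 3. Hence

$$\mathrm{QV}(Z^i)\le9K+\sum_j64\cdot4^j\cdot\frac{2O_j}{2^j}=9K+128\,O.$$

By the Cauchy–Schwarz inequality, $\mathrm{QV}(y)\le n^2(9K+128\,O)/A^2$. Substituting in (8) gives

$$\sum_ky_k\zeta_k\ge\frac{A\,\mathrm{QV}(y)}{128n^2}-\frac{nK}A.$$

Since $A\ge\sqrt K$, the first inequality follows. ∎

## D DETAILED PROOF OF THEOREM 2

### D.1 Reading Bits with Absolute Values

Set

$$m=d-2,\qquad N=12(M+1),\qquad q=\lceil(2N)^{1/m}\rceil,\qquad L=mq^2.$$

Since $m\ge3$ and $q\ge2$, at least half the vectors in $\{0,\dots,q-1\}^m$ have two or more nonzero coordinates. Fix a set $\mathcal W$ of $N$ such vectors.

Let $\mathcal Y=\{0,\dots,q-1\}^m\times\{0,\dots,L-1\}$, with uniform distribution $\nu$. Note that $\ln|\mathcal Y|=O(d+\log K)$. For $w\in\mathcal W$, define

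$$\Psi_w(v,t)=\frac12+\frac{|\langle v,w\rangle-t|}{2L},\qquad \psi_w(v,t)=-\cos\frac{2\pi(\langle v,w\rangle-t)}q.$$

**Lemma 9.** For $w,w'\in\mathcal W$, we have $\mathbb E_\nu\psi_w=0$ and $\mathbb E_\nu[\psi_w\Psi_{w'}]=\gamma\,\mathbb 1\{w=w'\}$, where

$$\gamma=\frac1{4L^2\sin^2(\pi/q)}\ge\frac1{4\pi^2m^2q^2}.$$

*Proof.* The mean is zero because $q$ divides $L$.

Fix $v$. Let $t^*=\langle v,w'\rangle\in\{0,\dots,L-1\}$, $G(t)=|t^*-t|$ and $\chi(t)=-\psi_w(v,t)$. Let $\nabla^2$ be the central second difference in $t$. Then

$$\nabla^2G=2\cdot\mathbb 1\{t=t^*\},\qquad \nabla^2\chi=-4\sin^2(\pi/q)\,\chi.$$

With $\Omega(t)=G(t-1)\chi(t)-G(t)\chi(t-1)$, we have $G\nabla^2\chi-\chi\nabla^2G=\Omega(t+1)-\Omega(t)$. Summing over $t$ gives

$$4\sin^2(\pi/q)\sum_{t=0}^{L-1}G(t)\psi_w(v,t)=2\cos\frac{2\pi\langle v,w-w'\rangle}q+\Omega(L)-\Omega(0).$$

Now average over $v$. The cosine averages to $\mathbb 1\{w=w'\}$.

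The values $G(-1),G(0),G(L-1),G(L)$ are affine in $v$. Each boundary term is therefore a sum of products of a function of one coordinate of $v$ with $\cos(2\pi\langle v,w\rangle/q+\text{const})$. Since $w$ has two nonzero coordinates, averaging over one that does not appear in the first factor gives zero.

Thus $\mathbb E_\nu[\psi_wG]=\mathbb 1\{w=w'\}/(2L\sin^2(\pi/q))$. Dividing by $2L$ completes the proof. ∎

### D.2 The Instances

Let $T=\lceil K/B\rceil\le2K/B$, and put

$$\eta=\min\big\{(128T)^{-1/2},\ (8N\ln(4|\mathcal Y|))^{-1/2}\big\},\qquad f_s=\eta\sum_{w\in\mathcal W}s_w\psi_w\quad\text{for }s\in\{\pm1\}^{\mathcal W}.$$

By Hoeffding's inequality and a union bound over $\mathcal Y$, at least half of all sign vectors satisfy $\|f_s\|_\infty\le1/2$. Draw $s$ uniformly from these vectors. Conditioning on an event of probability at least $1/2$ gives

$$\operatorname{Ent}(s)\ge(N-1)\ln2,\qquad \mathbb E_s\mathbb E_\nu f_s^2\le2\eta^2N.\tag{9}$$

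**Features.** The states are an initial state $o$ and the points of $\mathcal Y$. For actions $a\in\{\pm1\}$, let

$$\phi(o,a)=\tfrac12(1,a,\mathbf 0),\qquad \phi((v,t),a)=\tfrac12\Big(1,\frac{at}L,\frac{av}{mq}\Big).$$

These vectors have norm at most 1 and common denominator $2L$.

**Transitions.** For $h\ne2$, let $\mu_h=(2\delta_o,0,\mathbf 0)$, where $\delta_o$ is the point mass at $o$. Let $\mu_2=(2\nu,2f_s\nu,\mathbf 0)$. These define probability kernels at every pair, and they satisfy Definition 1 because $d\ge5$. At step 2, action $a$ leads from $o$ to a state drawn from $(1+af_s)\nu$.

**Rewards and utilities.** For $w_k\in[0,q-1]^m$, set

$$\theta_{k,r,1}=(1,1,\mathbf 0),\qquad \theta_{k,g,1}=(1,-1,\mathbf 0),\qquad \theta_{k,g,3}=(1,-1,w_k/q).$$

All other reward and utility parameters are zero. Every parameter has norm at most $\sqrt d$, and every reward and utility lies in $[0,1]$. At step 1, the agent chooses between one unit of reward and one unit of utility. At step 3,

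$$g_{k,3}((v,t),a)=\frac12+\frac{a(\langle v,w_k\rangle-t)}{2L}.$$

If $w_k=w\in\mathcal W$, the maximum of this utility over $a$ is $\Psi_w(v,t)$.

**Drift.** Divide the episodes into phases of length $2T$. Each phase has an independent uniform target $w\in\mathcal W$. During its first $T$ episodes, $w_k$ moves linearly from the previous target to $w$, starting from $\mathbf 0$ in the first phase. During its last $T$ episodes, $w_k=w$. The utility changes by at most $1/T\le B/K$ per episode.

**The constraint.** Set $\rho=1$. Let $G_k^\pi$ be the expected step-3 utility of $\pi$, and let $G_k^*=\max_\pi G_k^\pi\in[1/2,1]$. Taking utility at step 1 shows that Assumption 1 holds with $\delta=1/2$.

Every policy satisfies $V_k^\pi+W_k^\pi=1+G_k^\pi$, so $V_k^*\le G_k^*$. Equality is attained by taking reward at step 1 with probability $G_k^*$ and then acting optimally. Hence

$$\mathcal R(K)+\mathcal V(K)=\mathbb E\sum_k(G_k^*-G_k^{\pi_k}),\tag{10}$$

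and every term of this sum is nonnegative.

### D.3 Bounding the Information

Fix a complete phase with target $w$. For each of its $2T$ episodes and each action $a$, draw in advance the state that would follow $a$ at step 2. Let $\Xi$ consist of these $4T$ states, the memory at the start of the phase, the previous target, and all the random bits of the algorithm.

The target $w$ is independent of $(s,\Xi)$. Every action in the phase is a function of $(\Xi,w)$, even when the current reward and utility functions are revealed.

Given $s$, the $4T$ states are independent. By (9), the mutual information between $s$ and any one of them is at most

$$\mathbb E_s\,\mathrm{KL}\big((1\pm f_s)\nu\,\big\|\,\nu\big)\le\mathbb E_s\mathbb E_\nu f_s^2\le2\eta^2N.$$

The previous target and the random bits are independent of $s$ and of these states. The memory adds at most $M\ln2$. Therefore

$$\frac2N\big(N\ln2-\operatorname{Ent}(s\mid\Xi)\big)\le\frac{2(M+1)\ln2}N+16T\eta^2\le\frac14.$$

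By Lemma 5, the step-2 action $a_k$ satisfies $\mathbb E[a_ks_w]\le1/2$ throughout the phase.

In the last $T$ episodes of the phase, Lemma 9 shows that the best expected step-3 utility after action $a$ is

$$\mathbb E_\nu[(1+af_s)\Psi_w]=\mathbb E_\nu\Psi_w+a\,s_w\,\eta\gamma.$$

Each such episode therefore contributes at least $\eta\gamma(1-\mathbb E[a_ks_w])\ge\eta\gamma/2$ to (10).

Since $2T\le K$, there are $T\lfloor K/(2T)\rfloor\ge K/4$ such episodes. The average of (10) over the instances is at least $K\eta\gamma/8$, so some fixed instance attains at least this value.

Finally, $q^2\le4(48M)^{2/m}$ gives $\gamma\ge c\,d^{-2}M^{-2/(d-2)}$, and the definition of $\eta$ gives

$$K\eta\ge c\min\big\{\sqrt{BK},\ K/\sqrt{M(d+\log K)}\big\}.\qquad∎$$

## E DETAILED PROOF OF THEOREM 3

It suffices to obtain each term of $\Phi$ on some instance. The instances below keep the state $o$, the first step and the threshold of Appendix D. They all have $G_k^*\in[1/2,1]$, so (10) applies.

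**The memory term.** Suppose that $B\ge4$ and $M\le K$. Then $M^{2/(d-2)}\le4$ and $d+\log K=O(d)$, so Theorem 2 gives the claim. Otherwise the memory term is at most $2\sqrt K$, which is covered below.

**The term $B$.** Let every transition lead to $o$. Set $\theta_{k,g,3}=(1,s_kB/K,\mathbf 0)$ with independent uniform signs $s_k$, and announce $b_k=B/K$. Then $G_k^*=1/2+B/(2K)$. The agent chooses its step-3 action before learning $s_k$, so its expected step-3 utility is $1/2$. The average of (10) is $B/2$.

**The terms $\sqrt K$ and $B_p^{1/3}K^{2/3}$.** Take $\mathcal Y=\{x^+,x^-\}$ with $\phi(x^\pm,a)=\frac12(1,\pm1,\mathbf 0)$, and set $\theta_{k,g,3}=(1,1,\mathbf 0)$. Let

$$T=\min\{K,\lceil(K/B_p)^{2/3}\rceil\},\qquad \eta=\frac1{4\sqrt T},$$

with $T=K$ if $B_p=0$.

In each block of $T$ episodes, draw a fresh uniform sign $s$ and use $f_s(x^\pm)=\pm s\eta$ in $\mu_2$. Announce $p_k=2\eta$ at block boundaries and $p_k=0$ elsewhere. The total is zero if $T=K$, and otherwise it is at most $K/(2T^{3/2})\le B_p$.

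The sign of a block is independent of the past. The at most $2T$ potential outcomes of the block carry at most $2T\eta^2=1/8$ nats about it. Lemma 5 with $N=1$ gives $\mathbb E[a_ks]\le1/2$. Each episode thus contributes $\eta(1-\mathbb E[a_ks])/2\ge\eta/4$ to (10). The total is at least

$$\frac K{16\sqrt T}\ge c\max\{\sqrt K,\ B_p^{1/3}K^{2/3}\}.\qquad∎$$
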